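# How Many Extreme Points Does the Global Optimality Condition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovsky's global optimality condition for convex maximization examines the subdifferential at every extreme point of a compact level set. We determine, up to a constant factor, how many of these points can be omitted when the level set is the convex hull of $n=\lfloor\lambda N\rfloor$ independent standard Gaussian points in $R^N$, where $\lambda\ge2$ is fixed and $N\to\infty$. With probability tending to one, the largest fraction that can be omitted, if the condition is to remain sufficient for all feasible sets, lies between $c/\sqrt{\ln\lambda}$ and $C/\sqrt{\ln\lambda}$ for absolute constants $c,C>0$. The same holds for reverse convex problems. Equivalently, these Gaussian polytopes have transversal ratio $1-\Theta(1/\sqrt{\ln\lambda})$.

**Key words:** Level set, Extreme points, Subdifferential, Gaussian polytope, Transversal number.

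## 1. Introduction

A feasible point of a convex minimization problem can be certified from information at that point alone. The situation is different for

$$f(x)\to\max,\quad x\in D, \tag{P}$$

where $f:R^N\to R$ is convex. Let $z\in D$, and suppose that

$$S(f,z)=\{x: f(x)\le f(z)\}\ \text{ is compact},\qquad \inf f<f(z). \tag{1}$$

Strekalovsky [1, Theorem 1] proved that $z$ is a global solution of (P) if and only if

$$\langle y^*,x-y\rangle\le0\qquad\forall y\in T,\quad\forall y^*\in\partial f(y),\quad\forall x\in D, \tag{2}$$

where $T=\operatorname{Ext}S(f,z)$ is the set of extreme points. His earlier conditions used the whole level surface, and the passage to extreme points was meant to ease the choice of $y$.

How much further can this reduction go? Call $T\subset\operatorname{Ext}S(f,z)$ *sufficient* if (2) implies the global optimality of $z$ for every $D\ni z$. Sometimes the gain is very large: for $f(x)=\|x\|_\infty$, two of the $2^N$ extreme points suffice. In general, when the level set is a polytope $S$, a set is sufficient exactly when it meets every facet (Lemma 1). The least size $\tau(S)$ of such a set is the *transversal number* of $S$, and $\tau(S)/|\operatorname{Ext}S|$ is its *transversal ratio*.

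These quantities have been studied in discrete geometry. Holmsen, Pach and Tverberg [3] used cyclic polytopes of even dimension, whose ratio tends to $1/2$. Further constructions are due to Briggs, Dobbins and Lee [4] and to Novik and Zheng [5]. The closest earlier result is that of Dobbins and Lee [6], who constructed polytopes with ratio arbitrarily close to 1 in each dimension at least 5. Their polytopes encode the density Hales–Jewett theorem, and the number of vertices they obtain has Ackermann-type growth. This leaves open whether a ratio near 1 is exceptional or common. For Gaussian polytopes of high dimension the expected number of facets is known [7, 8], but we know of no earlier nontrivial lower bound for the transversal number.

We show that a ratio near 1 is common, even when the number of extreme points is linear in the dimension. Let $S$ be the convex hull of $n=\lfloor\lambda N\rfloor$ independent standard Gaussian points in $R^N$, with $\lambda\ge2$ fixed. Then, with probability tending to one as $N\to\infty$,

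$$1-\frac{C}{\sqrt{\ln\lambda}}\ \le\ \frac{\tau(S)}{n}\ \le\ 1-\frac{c}{\sqrt{\ln\lambda}}. \tag{3}$$

The upper bound comes from omitting points blindly. By the lower bound, full knowledge of $S$ improves on blind omission only by a constant factor.

For the lower bound we must find a facet inside each of exponentially many sets of vertices. The failure probability for a single set must therefore be very small, although being a facet is a fragile property.

The proof borrows several ideas. It begins with a second moment computation of the kind used for perceptron models [9], applied to moment-matching densities as in [10]. It uses Subag's observation [11] that many nearly orthogonal solutions strengthen Gaussian concentration. It also uses a standard estimate from compressed sensing [12] and nets obtained by random rounding [13]. The main additional work is the passage from approximate supporting hyperplanes to exact facets, for all vertex sets at once.

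Section 2 gives the reduction to facets and the upper bound in (3). Section 3 proves the lower bound. Sections 4 and 5 apply these results to convex maximization and to reverse convex problems.

## 2. Facets and set inclusions

Assume (1), and let $S=S(f,z)$ be a polytope. For $T\subset\operatorname{Ext}S$ put

$$S_T=\{x:\langle y^*,x-y\rangle\le0\quad\forall y\in T,\ \forall y^*\in\partial f(y)\}. \tag{4}$$

Condition (2) is the inclusion $D\subset S_T$.

**LEMMA 1.** *We have $S\subset S_T$, with equality if $T$ meets every facet of $S$. If $T$ misses a facet, then the interior of $S_T$ contains a point outside $S$.*

*Proof.* By (1), $S$ has interior points, and its normal cone at an extreme point $y$ is generated by $\partial f(y)$ [2, Corollary 23.7.1]. This cone is also generated by the outer normals of the facets containing $y$. Hence $S_T$ is defined by the inequalities of the facets that meet $T$. If $T$ misses a facet $F$, take a point slightly beyond the relative interior of $F$. It satisfies all the other facet inequalities strictly. □

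From now on $x_1,\dots,x_n$ are independent standard Gaussian vectors in $R^N$, $n=\lfloor\lambda N\rfloor$, and $S=\operatorname{co}\{x_1,\dots,x_n\}$. We use the following conventions.

- $C$ and $c$ are positive absolute constants, which may change from line to line.
- $N$ is sufficiently large in terms of $\lambda$. Thus a factor $e^{o(N)}$ can be absorbed in $C^N$.
- $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on $\lambda$ but are otherwise uniform.
- "W.h.p." means with probability $1-o(1)$.
- $|\cdot|$ is the Euclidean norm, $\gamma$ is the standard Gaussian measure on $R$, and $\Phi$ is its distribution function.

Almost surely every facet of $S$ has exactly $N$ vertices. W.h.p. $|x_i|^2>N/2>\langle x_i,x_j\rangle$ for all $i\ne j$, so all $n$ points are extreme.

Define $t>0$ by $te^{t^2/2}=\lambda$. For $\lambda$ above a large absolute constant $\lambda_0$ we have $\sqrt{\ln\lambda}\le t\le\sqrt{2\ln\lambda}$ and

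$$ct/\lambda\le e^{-x^2/2}\le Ct/\lambda,\qquad 1-\Phi(x)\le C/\lambda\qquad\text{if }|x-t|\le3/t. \tag{5}$$

The next statement follows from the usual first moment computation (cf. [7, 8]).

**PROPOSITION 1.** *For each fixed $\lambda\ge2$, w.h.p. no facet of $S$ has all its vertices among the $x_i$ with $i\le cn/\sqrt{\ln\lambda}$.*

*Proof.* For $\lambda<\lambda_0$ and small $c$ there are fewer than $N$ such indices. So let $\lambda\ge\lambda_0$.

The normal of the hyperplane through $x_1,\dots,x_N$ depends only on their differences, which are independent of their centroid. Hence these points span a facet with probability $2E\,\Phi(Y)^{n-N}$, where $Y$ is a centered normal variable of variance $1/N$.

For $|y|\le t$ we have

$$e^{-y^2/2}\le Ct(1-\Phi(y)),\qquad \Phi(y)^{n-N}(1-\Phi(y))^N\le\binom nN^{-1}\le(2/\lambda)^N.$$

Also $P(|Y|>t)\le2(t/\lambda)^N$. So the probability of spanning a facet is at most $(Ct/\lambda)^N$.

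A given set of $j$ points therefore contains on average at most $(ej/N)^N(Ct/\lambda)^N$ facets. This is at most $2^{-N}$ when $j\le cn/t$. □

## 3. Polars of Gaussian point sets

**PROPOSITION 2.** *For each fixed $\lambda\ge2$, w.h.p. every set of at least $Cn/\sqrt{\ln\lambda}$ of the points $x_i$ contains all the vertices of some facet of $S$.*

By enlarging $C$ we may assume $\lambda\ge\lambda_0$. We shall choose a large absolute constant $b$, then a small absolute constant $a\in(0,1)$, and then $\lambda_0$. The constants $C$ in the rest of this section do not depend on these choices.

Put $p=1/(at)$, so that $p<1$ when $\lambda_0$ is large. The letter $I$ always denotes a subset of $\{1,\dots,n\}$ of size $\lceil pn\rceil$. Let $X$ be the matrix with rows $x_i$, and $X_J$ its submatrix with rows in $J$. Consider the scaled polar

$$Q_I=\{u\in R^N:\langle x_i,u\rangle\le t\quad\forall i\in I\}.$$

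It suffices to show that w.h.p., for every $I$,

$$\exists u\in\operatorname{Ext}Q_I:\qquad\langle x_i,u\rangle<t\quad\forall i\notin I. \tag{6}$$

Indeed, the hyperplane $\langle\cdot,u\rangle=t$ then supports $S$. It contains $N$ linearly independent points with indices in $I$, and no point with index outside $I$.

We use two standard facts.

*Concentration* [14]. If a Borel set has standard Gaussian measure at least $1/2$, then a standard Gaussian vector lies within distance $R$ of a point of the set with probability at least $1-e^{-R^2/2}$. For matrices, distance is measured in the Frobenius norm.

*Singular values* [15]. With probability at least $1-2e^{-R^2/2}$, all singular values of a $j\times d$ standard Gaussian matrix, $j\le d$, differ from $\sqrt d$ by at most $\sqrt j+R$.

Set

$$\varepsilon=N^{-0.3},\qquad w=N^{-0.45},\qquad\eta=N^{-0.12},$$
$$m=\lceil bN/\ln N\rceil,\qquad M=N+m,\qquad\ell=\lceil N^{2/3}\rceil,\qquad k=\lfloor\sqrt N\rfloor.$$

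Then

$$M+2\ell\le2N,\qquad\eta^{m/2}\le e^{-0.06bN},\qquad w^{-(m+2\ell+k+3)}\le e^{bN}. \tag{7}$$

Let $W$ be the span of the first $k$ coordinate vectors. Fix a $1/N$-net $\mathcal N$ in the unit ball of $W$, with $|\mathcal N|\le(3N)^k$. Call $s\in\mathcal N$ *admissible* for $I$ if $|\langle x_i,s\rangle|\le1/t$ for all $i\in I$. Let $\Sigma$ be the unit sphere of $W^\perp$, with uniform probability measure $\sigma$.

We shall find many extreme points of $Q_I$ near $s+\Sigma$, for every admissible $s$. At the end, the freedom to choose $s$ will take care of the constraints outside $I$.

By a *slab with normal $e$* we mean a set $\{x:|\langle x,e\rangle-\theta|\le N^{-0.05}\}$, where $|e|=1$ and $\theta\in R$.

**LEMMA 2.** *W.h.p. the following hold.*

i) *$|x_i|\le2\sqrt N$ for all $i$, the operator norm of $X$ is at most $3\sqrt n$, and any $N$ rows are linearly independent.*

ii) *Every slab contains fewer than $30N$ of the points $x_i$.*

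iii) *Let $V=W$ or $V=R^N$, and let $d=\dim V$. For every $\Delta\in R^n$ there is $s\in V$ with*

$$|s|\le2|\Delta|/\sqrt d,\qquad\|Xs-\Delta\|_\infty\le6|\Delta|\ln N/\sqrt d.$$

*Proof.* Assertion i) is standard.

For ii), assume i). Approximate $e$ and $\theta$ to within $1/N$, and double the width of the slab. Only $|\theta|\le3\sqrt N$ matters. The union bound gives a failure probability at most

$$N^{O(1)}(3N)^N\,2^n\,(2N^{-0.05})^{30N}=o(1).$$

For iii), let $H$ be the $n\times d$ matrix of $X$ restricted to $V$, and put $j=\lfloor d/\ln^2N\rfloor$. Since $n^j=e^{o(d)}$, w.h.p. every submatrix of $j$ rows has its singular values in $[\sqrt d/2,\,2\sqrt d]$.

Split $y\in R^n$ into blocks $y^0,y^1,\dots$ of $j$ coordinates, in order of decreasing absolute value. Then

$$\sum_{i\ge1}|y^i|\le\frac{\|y\|_1}{\sqrt j},\qquad\frac{\sqrt d}2|y^0|\le|H^\top y|+2\sqrt d\,\frac{\|y\|_1}{\sqrt j}.$$

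Hence $|y|\le2|H^\top y|/\sqrt d+5\|y\|_1/\sqrt j$. This is an inequality between support functions. It says that every vector in the unit ball of $R^n$ is within $5/\sqrt j$, in the maximum norm, of some $Hs$ with $|s|\le2/\sqrt d$. □

Next we construct a density that vanishes above a level $\theta$, puts a prescribed mass just below $\theta$, and has the same low moments as $\gamma$. For $q\in[-1,1]$ we always write $\rho=\sqrt{1-q^2}$.

**LEMMA 3.** *Let $|\theta-t|\le1/t$ and $0\le\beta\le2/(p\lambda)$. Let $\kappa$ be constant on $[\theta-w,\theta]$ and zero elsewhere, with $\int\kappa\,d\gamma=\beta$. There is a function $\bar g\ge0$, vanishing on $(t-2/t,\infty)$, such that $g=\bar g+\kappa$ has $\int g\,d\gamma=1$ and satisfies the following bounds. If $\xi,\xi'$ are jointly Gaussian standard variables with correlation $q$, and $\chi\ge1$, then*

$$E\,g(\xi)g(\xi')\le1+C\,\frac{\beta^2\lambda+1/\lambda}{t}\cdot\frac{|q|^{30}}{\rho}\qquad(|q|<1), \tag{8}$$

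$$E\,(\bar g+\kappa/\chi)(\xi)\,(\bar g+\kappa/\chi)(\xi')\le1+\frac C\lambda+4\beta+\frac{C\beta a}{\chi^2\max(\rho,w)}. \tag{9}$$

*Proof.* 1) Put $\bar g=1_{(-\infty,\,t-2/t]}+h$, where $h$ is a polynomial of degree less than 30 on $[-1,1]$ and is zero elsewhere. Choose $h$ so that

$$\int x^j(g-1)\,d\gamma=0,\qquad0\le j<30.$$

This is a linear system with a fixed nonsingular Gram matrix. Its right-hand sides are at most $Ct^{30}/(p\lambda)\le Ct^{31}/\lambda$ in absolute value. Thus $\|h\|_\infty\le\lambda^{-3/4}$ for large $\lambda_0$, and $0\le\bar g\le2$.

2) Write $\|F\|_*=\int|F(x)|e^{x^2/4}d\gamma(x)$. The density of $(\xi,\xi')$ with respect to $\gamma\otimes\gamma$ is

$$\frac1\rho\exp\frac{2qxy-q^2(x^2+y^2)}{2\rho^2}\le\frac1\rho\,e^{(x^2+y^2)/4}.$$

Consequently

$$|E\,F(\xi)F(\xi')|\le\|F\|_*^2/\rho. \tag{10}$$

By (5), the Gaussian tail bound and the estimate for $h$,

$$\|\kappa\|_*^2\le C\beta^2\lambda/t,\qquad\|g-1\|_*^2\le C(\beta^2\lambda+1/\lambda)/t.$$

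The expansion in orthonormal Hermite polynomials gives $E\,g(\xi)g(\xi')=1+\sum_{j\ge30}c_j^2q^j$. For $|q|\ge1/2$, (8) follows from (10) with $F=g-1$. For $|q|<1/2$ the series is at most $(2|q|)^{30}$ times its value at $1/2$, and (8) follows again.

3) Since $\int h\,d\gamma\le C/\lambda$, we have

$$E\,\bar g(\xi)\bar g(\xi')\le\int\bar g^2d\gamma\le1+C/\lambda.$$

The two mixed terms in (9) total at most $4\beta$. Finally, (10) and the bound $\int\kappa^2d\gamma\le C\beta^2\lambda/(tw)$ give

$$E\,\kappa(\xi)\kappa(\xi')\le\frac{C\beta^2\lambda}{t\max(\rho,w)}.$$

As $\beta\lambda/t\le2a$, this proves (9). □

For a sufficiently large absolute constant $C_0$, independent of $a$ and $b$, define

$$K_1(q)=K_2(q)=\exp\big(C_0\sqrt a\,N(|q|+\varepsilon)^{30}\big)\qquad\text{if }\rho\ge\sqrt a,$$

$$K_1(q)=C_0^N\max\Big\{1,\frac a{\max(\rho,w)}\Big\}^{M+2\ell},\qquad K_2(q)=C_0^N\qquad\text{if }\rho<\sqrt a.$$

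Both functions are at least 1. In double integrals over $v,v'\in\Sigma$, their argument is $q=\langle v,v'\rangle$.

**LEMMA 4.** *If $a$ is small enough in terms of $b$, then $\iint(K_1K_2-1)\,d\sigma\,d\sigma=O(N^{-8})$.*

*Proof.* The density of $q$ is at most $\sqrt N\rho^{N-k-3}$. We consider four ranges.

If $|q|\le\varepsilon$, then $K_1K_2-1=O(N\varepsilon^{30})=O(N^{-8})$.

If $|q|>\varepsilon$ and $\rho\ge\sqrt a$, then

$$K_1K_2\rho^{N-k-3}\le\exp\big(C\sqrt aNq^2-(N-k-3)q^2/2\big)\le e^{-N\varepsilon^2/4}.$$

If $a\le\rho<\sqrt a$, the same product is at most $C^Na^{(N-k-3)/2}\le2^{-N}$.

If $\rho<a$, then by (7) it is at most

$$C^Na^Nw^{-(m+2\ell+k+3)}\le(Cae^b)^N\le2^{-N}.\qquad\square$$

We now obtain many points at which $M>N$ constraints of $Q_I$ are almost active.

**LEMMA 5.** *W.h.p., for every $I$ and every admissible $s$, there is a function $L\ge0$ on $\Sigma$ such that the measure $\mu=L\sigma$ has the following properties.*

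a) *$3/4\le\mu(\Sigma)\le2$, and $\int\langle y,v\rangle^6d\mu(v)\le C|y|^6N^{-3}$ for all $y\in R^N$.*

b) *$\iint(K_2-1)\,d\mu\,d\mu\le N^{-7}$.*

c) *$\int L^2d\sigma\le C^N(a/w)^M$.*

d) *For each $v$ outside a set of $\mu$-measure at most $1/8$, there are $\Delta\in R^n$ with $|\Delta|\le w\sqrt N$ and $J\subset I$ with $|J|=M$ such that*

$$\langle x_i,s+v\rangle\le t+\Delta_i\quad(i\in I),\qquad\langle x_i,s+v\rangle\ge t+\Delta_i-w\quad(i\in J). \tag{11}$$

*Proof.* 1) Fix $I$ and $s$. Condition on the $W$-components of the $x_i$, $i\in I$, and suppose that $s$ is admissible. The $W^\perp$-components $Z_i$ form a standard Gaussian matrix $Z$.

Let $g_i$ be given by Lemma 3 with

$$\theta_i=t-\langle x_i,s\rangle,\qquad\beta=(M+\ell)/|I|.$$

Put $L_Z(v)=\prod_{i\in I}g_i(\langle Z_i,v\rangle)$ if the number of indices with $\langle Z_i,v\rangle\in[\theta_i-w,\theta_i]$ lies in $[M,M+2\ell]$. Otherwise put $L_Z(v)=0$.

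Under the product of the measures $g_i\gamma$, this number is binomial with mean $M+\ell$. Chernoff's inequality gives $0\le1-EL_Z(v)=O(N^{-8})$. Moreover,

$$E\,L_Z(v)L_Z(v')\le K_1(q). \tag{12}$$

For $\rho\ge\sqrt a$ this follows from (8), since $|I|(\beta^2\lambda+1/\lambda)/t\le CaN$. For $\rho<\sqrt a$, note that

$$L_Z(v)\le\chi^{M+2\ell}\prod_{i\in I}(\bar g_i+\kappa_i/\chi)(\langle Z_i,v\rangle).$$

Apply (9) with $\chi^2=\max\{1,\,a/\max(\rho,w)\}$, and use $|I|(\beta+1/\lambda)\le CN$.

2) Let $j=0$ or $j=6$. Since $0\le q^j\le1$, (12) and Lemma 4 give, in the Euclidean norm on tensors,

$$E\Big|\int v^{\otimes j}(L_Z-1)\,d\sigma\Big|^2\le\iint(K_1-1)\,d\sigma\,d\sigma+O(N^{-8})=O(N^{-8}). \tag{13}$$

So w.h.p. both tensors have norm at most $N^{-3}$. As $\int\langle y,v\rangle^6d\sigma\le15|y|^6(N-k)^{-3}$, property a) holds for $L_Z$ w.h.p.

The expectation of the integral in b) is at most $\iint K_1(K_2-1)\,d\sigma\,d\sigma=O(N^{-8})$. That of the integral in c) is at most $K_1(1)$. By Markov's inequality, the matrices $Z'$ for which $L_{Z'}$ satisfies a)–c) form a set of Gaussian measure at least $1/2$.

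3) By concentration, with probability at least $1-e^{-2n}$ one such matrix $Z'$ lies within distance $2\sqrt n$ of $Z$. There are at most $2^ne^{o(N)}$ pairs $(I,s)$, so w.h.p. this happens for all admissible pairs. Take $L=L_{Z'}$.

By a) and Hölder's inequality,

$$\int\langle y,v\rangle^2d\mu\le C|y|^2/N. \tag{14}$$

Hence $\int|(Z-Z')v|^2d\mu=O(1)$, whereas $w^2N\to\infty$. Outside a set of $\mu$-measure $o(1)$ we therefore have $L(v)>0$ and $|(Z-Z')v|\le w\sqrt N$.

For such $v$ let $\Delta=(Z-Z')v$, extended by zeros outside $I$. Then

$$\langle x_i,s+v\rangle=t+\Delta_i+\big(\langle Z'_i,v\rangle-\theta_i\big),\qquad i\in I.$$

Since $L(v)>0$, the last bracket is never positive, and it is at least $-w$ for at least $M$ indices. This is d). □

Writing $\mathbf 1$ for a vector of ones, we see that (11) implies

$$|X_J(s+v)-t\mathbf 1|\le3w\sqrt N. \tag{15}$$

To deduce that $s+v$ is near an extreme point of $Q_I$, we need $X_J$ to be well conditioned. Call an $M$-set $J$ *degenerate* if $\|X_Jy\|_1\le\eta N$ for some unit vector $y$. Let $B(I,s)$ be the set of $v\in\Sigma$ that satisfy (15) for some degenerate $J\subset I$.

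**LEMMA 6.** *Let $b$ be a large enough absolute constant, independent of $a$, and let $\lambda_0$ be large enough. Then w.h.p., for every $I$, every admissible $s$, and every $\mu=L\sigma$ satisfying a) and c), we have $\mu(B(I,s))\le1/8$.*

*Proof.* 1) Fix $I$ and $s$. Put $r=\lceil2\lambda\rceil$ and

$$\mathcal L=\{y\in(\eta/\sqrt N)\mathbb Z^N:|y|\le2\}.$$

Let $F\ni s$ be a subspace of dimension at most $2r+1$, with orthogonal projector $P_F$. Call $F$ *tame* if

- $s$ is admissible for $I$;
- $|Xe|\le3\sqrt n|e|$ for all $e\in F$;
- every slab with normal in $F$ contains fewer than $30N$ of the points.

An *$F$-step* is a triple $(v,J,y)$ with $v\in\Sigma$, $|P_Fv|\le N^{-1/4}$, $J\subset I$ and $|J|=M$, which satisfies (15) and one of the following conditions.

(A) $y\in\mathcal L$, $\operatorname{dist}(y,F+Rv)\ge\sqrt\eta$, and $\|X_Jy\|_1\le3\eta N$.

(B) $y=0$, and at least half of the points $x_i$, $i\in J$, lie in one slab with normal in $F$.

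Here $Rv$ is the line spanned by $v$. A *chain* is a sequence $(v_j,J_j,y_j)$, $1\le j\le r$, in which each $F_{j-1}$ is tame and the $j$th triple is an $F_{j-1}$-step. The subspaces are $F_0=Rs$ and $F_j=F_{j-1}+Rv_j+Ry_j$. Let $\mathcal C\subset\Sigma^r$ consist of the tuples $(v_1,\dots,v_r)$ that occur in chains.

2) Fix a subspace $F$, condition on the restriction of $X$ to $F$, and suppose that $F$ is tame. We bound the expected number of $F$-steps with a given $v$.

The vector $X_J(v-P_Fv)$ has independent centered Gaussian coordinates of variance between $1/2$ and 1. By tameness,

$$|X_J(s+P_Fv)|\le\sqrt M/t+o(\sqrt N).$$

So (15) confines $X_J(v-P_Fv)$ to a ball of radius $3w\sqrt N$, all of whose points have norm at least $(t-2/t)\sqrt M$. The ball has volume at most $(Cw)^M$. By (5), the conditional probability of (15) is at most

$$(Cwt/\lambda)^M=\big(Cw/(ap\lambda)\big)^M. \tag{16}$$

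For steps of type (A) there are at most $(Cp\lambda)^M$ choices of $J$. Condition also on $Xv$. Consider the $y\in\mathcal L$ whose distance from $F+Rv$ lies in $[d,2d)$, where $d\ge\sqrt\eta$. They are covered by $N^{O(1)}$ balls of radius $3d$. By comparison of volumes, there are at most $(Cd/\eta)^N$ of them.

The $\ell_1$-ball of radius $3\eta N$ in $R^M$ has volume at most $(C\eta)^M$. Hence each such $y$ satisfies $\|X_Jy\|_1\le3\eta N$ with conditional probability at most $(C\eta/d)^M$. Summing over dyadic $d$, the expected number of suitable $y$ is at most $C^N\eta^{m/2}$.

For steps of type (B), note that a slab is an intersection of two halfspaces and that $\dim F=O(1)$. So slabs with normal in $F$ cut out only $n^{O(1)}$ different subsets of the points. By tameness, the number of possible $J$ is at most

$$n^{O(1)}\,2^{30N}\binom n{\lfloor M/2\rfloor}\le(C\sqrt\lambda)^N.$$

This family of sets $J$ is determined by the restriction of $X$ to $F$, so (16) applies to each of them.

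Using (7), we conclude that the expected number of $F$-steps with a given $v$ is at most

$$\Theta=C^N(w/a)^M\big(e^{-0.06bN}+(p\sqrt\lambda)^{-N}\big).$$

3) Whether $j$ prescribed triples form the beginning of a chain depends only on the restriction of $X$ to $F_j$. We may therefore sum over $(J_j,y_j)$ and integrate over $v_j$, successively for $j=r,\dots,1$. This gives $E\,\sigma^{\otimes r}(\mathcal C)\le\Theta^r$.

By Markov's inequality,

$$\sigma^{\otimes r}(\mathcal C)\le(2^N\Theta)^r$$

except with probability $2^{-Nr}\le2^{-2n}$. Thus w.h.p. this holds for all $(I,s)$. The Cauchy–Schwarz inequality and c) then give

$$\mu^{\otimes r}(\mathcal C)^2\le\Big(C^N\big(e^{-0.06bN}+(p\sqrt\lambda)^{-N}\big)\Big)^r=o(1), \tag{17}$$

provided $b$ and $\lambda_0$ are large. Here we used that $p\sqrt\lambda\to\infty$ as $\lambda\to\infty$.

4) Assume now that Lemma 2 holds and that $s$ is admissible, so that every $F$ is tame. We claim that each $v\in B(I,s)$ with $|P_Fv|\le N^{-1/4}$ occurs in an $F$-step.

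Take a degenerate $J\subset I$ satisfying (15), and a unit vector $y^0$ with $\|X_Jy^0\|_1\le\eta N$. Round the coordinates of $y^0$, independently and without bias, to neighbouring multiples of $\eta/\sqrt N$. The result $y$ satisfies

$$|y-y^0|\le\eta,\qquad E\langle x_i,y-y^0\rangle^2\le\eta^2.$$

Hence some $y\in\mathcal L$ has $|y|\ge1/2$ and $\|X_Jy\|_1\le3\eta N$. If $\operatorname{dist}(y,F+Rv)\ge\sqrt\eta$, we have a step of type (A).

Otherwise $y=e+\alpha(s+v)+y'$, where $e\in F$ and $|y'|<\sqrt\eta$. Projection onto $F^\perp$ shows that $\alpha=O(1)$. By (15) and Lemma 2 i),

$$\|X_Je+\alpha t\mathbf 1\|_1=O(\sqrt\eta\,N).$$

It follows that $|\alpha|=O(|e|+\sqrt\eta)$. Since $|y|\ge1/2$, this forces $1/|e|=O(1)$.

Therefore at least half of the numbers $\langle x_i,e/|e|\rangle$, $i\in J$, lie within $O(N^{-0.06})$ of $-\alpha t/|e|$. So $(v,J,0)$ is a step of type (B), and the claim is proved.

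5) By (14), $\mu\{v:|P_Fv|>N^{-1/4}\}=o(1)$, uniformly in $F$. Suppose that $\mu(B(I,s))>1/8$. Then every incomplete chain can be extended with each $v$ from a set of $\mu$-measure at least $1/10$. Choose the first suitable pair $(J,y)$, in a fixed order, at each step. Fubini's theorem gives $\mu^{\otimes r}(\mathcal C)\ge10^{-r}$, contrary to (17). □

We turn to the constraints outside $I$. For a matrix $G$ of size $(n-|I|)\times N$ and a number $\theta$, put

$$U(I,s,G,\theta)=\{y:s+y\in\operatorname{Ext}Q_I,\quad Gy\le\theta\mathbf 1\}.$$

Call a set $U\subset R^N$ *$j$-spread* if for any $j$ vectors $e_1,\dots,e_j\in R^N$ there is $y\in U$ with $|\langle e_i,y\rangle|\le\varepsilon|e_i|$ for all $i$.

**LEMMA 7.** *W.h.p. $X$ has the following property for every $I$. If $s$ is admissible and $G$ is an independent standard Gaussian matrix, then $U(I,s,G,t-1/t)$ is $2n$-spread with probability at least $1/2$ over $G$.*

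*Proof.* 1) Assume the conclusions of Lemmas 2, 5 and 6. Let $\Sigma'$ consist of the points $v\notin B(I,s)$ for which the conclusion of d) holds. Then $\mu(\Sigma')\ge1/2$. We show that $s+v$ is close to an extreme point of $Q_I$ for each $v\in\Sigma'$.

Take $\Delta$ and $J$ as in (11), and put $\omega=6w\ln N$. Lemma 2 iii) gives $s'\in R^N$ with $\|Xs'-\Delta\|_\infty\le\omega$. The point

$$u'=\frac t{t+\omega}(s+v-s')$$

belongs to $Q_I$, and $t-\langle x_i,u'\rangle\le3\omega$ for $i\in J$.

The polyhedron $Q_I$ contains no line, and the function $\sum_{i\in J}(t-\langle x_i,\cdot\rangle)$ is nonnegative on it. So this function attains its minimum at an extreme point $u$, and $\|X_Ju-t\mathbf 1\|_1\le3\omega M$. Together with (15), this gives

$$\|X_J(u-s-v)\|_1=O(\omega N).$$

The set $J$ is not degenerate, because $v\notin B(I,s)$. Hence

$$|u-s-v|=O(\omega/\eta)=O(N^{-0.33}\ln N)\le\varepsilon/8.$$

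Let $s+\pi(v)$ be the extreme point of $Q_I$ nearest to $s+v$, with ties broken in a fixed order. Then $|\pi(v)-v|\le\varepsilon/8$. The unit vector $\hat v=\pi(v)/|\pi(v)|$ satisfies $|\hat v-v|\le\varepsilon/4$.

2) Let $g$ be given by Lemma 3 with $\beta=0$. For $v\in\Sigma'$ put

$$\Lambda(v)=\prod_ig(\langle G_i,\hat v\rangle),$$

where the $G_i$ are the rows of $G$. Then $E\Lambda(v)=1$.

The number $\langle\hat v,\hat v'\rangle$ differs from $q=\langle v,v'\rangle$ by at most $\varepsilon$, and $1/t\le a$. So (8) and (9) give $E\Lambda(v)\Lambda(v')\le K_2(q)$. As in (13), property b) yields

$$E\Big|\int_{\Sigma'}v^{\otimes j}(\Lambda-1)\,d\mu\Big|^2\le N^{-7},\qquad j=0,6.$$

With probability at least $1/2$, the measure $\nu=\Lambda\mu$ on $\Sigma'$ therefore has mass at least $1/4$ and satisfies $\int\langle e,v\rangle^6d\nu\le C|e|^6N^{-3}$ for all $e$. In that case

$$\nu\{v:|\langle e,v\rangle|>\varepsilon|e|/2\}=O(N^{-3}\varepsilon^{-6})=O(N^{-1.2}).$$

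Given $2n$ vectors $e_i$, we can thus find $v\in\Sigma'$ with $\Lambda(v)>0$ and $|\langle e_i,v\rangle|\le\varepsilon|e_i|/2$ for all $i$. Then $|\langle e_i,\pi(v)\rangle|\le\varepsilon|e_i|$. Moreover, every row of $G$ satisfies

$$\langle G_i,\pi(v)\rangle\le(1+\varepsilon)(t-2/t)\le t-1/t.$$

So $\pi(v)$ is the required element of $U(I,s,G,t-1/t)$. □

*Proof of Proposition 2.* 1) Put $\delta=1/(4t)$. For a given $I$, the property in Lemma 7 depends only on $X_I$. Fix $I$ and condition on an $X_I$ with this property.

Suppose that $U(I,s,G',t-4\delta)$ is $2n$-spread and that $G$ lies within distance $\delta/\varepsilon$ of $G'$. Then $U(I,s,G,t-3\delta)$ is $n$-spread. To see this, append the rows of $G-G'$ to any given $n$ vectors.

By concentration, for each admissible $s$ the set $U(I,s,G,t-3\delta)$ is therefore $n$-spread except with probability $\exp(-\delta^2N^{0.6}/2)$. Let $\mathcal A_I$ be the set of matrices $G$ for which this holds for all admissible $s$ at once. Since $|\mathcal N|=\exp(O(\sqrt N\ln N))$, the Gaussian measure of $\mathcal A_I$ is at least $1/2$.

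2) The rows $x_i$, $i\notin I$, are independent of $X_I$. By concentration again, with conditional probability at least $1-e^{-2n}$ there is $G\in\mathcal A_I$, with rows indexed by $i\notin I$, such that

$$\sum_{i\notin I}|x_i-G_i|^2\le4n. \tag{18}$$

By Lemma 7 and the union bound, w.h.p. such a $G$ exists for every $I$. Assume this, together with Lemma 2.

3) Define $\Delta_i=0$ for $i\in I$ and $\Delta_i=-\varepsilon|x_i-G_i|$ for $i\notin I$. By (18), $|\Delta|=O(N^{0.2})$.

Lemma 2 iii), applied to $W$, gives $s^0\in W$ with $|s^0|=o(1)$ and $\|Xs^0-\Delta\|_\infty=o(1)$. A nearest point $s\in\mathcal N$ satisfies

$$\|Xs-\Delta\|_\infty\le\delta.$$

In particular, $s$ is admissible for $I$.

Since $G\in\mathcal A_I$, there is $y\in U(I,s,G,t-3\delta)$ with $|\langle x_i-G_i,y\rangle|\le-\Delta_i$ for all $i\notin I$. The point $u=s+y$ is extreme in $Q_I$, and for $i\notin I$

$$\langle x_i,u\rangle=\langle x_i,s\rangle+\langle G_i,y\rangle+\langle x_i-G_i,y\rangle\le(\Delta_i+\delta)+(t-3\delta)-\Delta_i<t.$$

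This proves (6). Since $p\le1/(a\sqrt{\ln\lambda})$ and $a$ is an absolute constant, the proposition follows. □

Propositions 1 and 2 together give (3).

## 4. Extreme points in convex maximization

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Fix $\lambda\ge2$, and let $S$ be the convex hull of $n=\lfloor\lambda N\rfloor$ independent standard Gaussian points $x_i\in R^N$. With probability tending to one as $N\to\infty$, $S$ has $n$ extreme points, and the following hold for every convex $f:R^N\to R$ and every $z$ with $S(f,z)=S$ and $\inf f<f(z)$.*

i) *Let $T\subset\operatorname{Ext}S$ and $|T|<(1-C/\sqrt{\ln\lambda})\,n$. There is a segment $D$ with endpoint $z$ such that Condition (2) holds, but $z$ is not a global solution of (P).*

ii) *For $T=\{x_i:i>cn/\sqrt{\ln\lambda}\}$ and every $D\ni z$, Condition (2) holds if and only if $z$ is a global solution of (P).*

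*Proof.* i) By Proposition 2, $T$ misses a facet. Lemma 1 gives a point $x\in S_T\setminus S$. The segment $D=[z,x]$ lies in $S_T$, so (2) holds. However, $f(x)>f(z)$.

ii) By Proposition 1 and Lemma 1, $S_T=S$. So (2) is equivalent to $D\subset S$, which is the global optimality of $z$. □

*Remarks.* 1) Such functions always exist. One may take the gauge of $S$ about an interior point, with $z$ any boundary point.

2) Adaptive choice of the points does not help if each examination reports only whether (2) holds at the chosen point. Run a deterministic procedure on $D=\{z\}$, and let $T$ be the set of points it examines. If $T$ is as small as in i), the corresponding segment produces the same answers.

3) The theorem counts extreme points. The examination of one point may itself require many linearized problems.

4) For small $\alpha>0$, a transversal ratio of at least $1-\alpha$ is reached with at most $Ne^{C^2/\alpha^2}$ vertices, once $N$ is large in terms of $\alpha$. Unlike [6], the theorem says nothing about a fixed dimension.

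**EXAMPLE 1.** Let $f(x)=\max\{|x_1|,|x_2|\}$ on $R^2$ and $z=(1,1)$. The set $T=\{(1,1),(1,-1)\}$ misses the side $x_1=-1$, and (2) reads $x_1\le1$, $|x_2|\le1$. The segment $D=[z,(-2,0)]$ passes this test, although $f(-2,0)>f(z)$. The set $\{(1,1),(-1,-1)\}$ meets all four sides and is sufficient.

**EXAMPLE 2.** Let the level set be a bipyramid over an $(N-1)$-dimensional polytope with $n-2$ vertices. Each facet contains one of the two apexes, so these two points are sufficient. Hence no bound like i) can follow from the values of $N$ and $n$ alone.

## 5. Extreme points under a reverse convex constraint

Consider the problem

$$\varphi(x)\to\min,\quad\psi(x)\ge0, \tag{PR}$$

where $\varphi:R^N\to R$ is continuous, $\psi:R^N\to R$ is convex, and $\inf\psi<0=\psi(z)$. Restricted to a set $T$ of extreme points of $\{\psi\le0\}$, the condition of [1, Section 4] is

$$\langle y^*,x-y\rangle\le0\qquad\forall y\in T,\quad\forall y^*\in\partial\psi(y),\quad\forall x:\varphi(x)\le\varphi(z). \tag{19}$$

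**THEOREM 2.** *Let $\lambda$, $S$, $c$ and $C$ be as in Theorem 1. With probability tending to one as $N\to\infty$, the following hold for all $\psi$ and $z$ as above with $\{\psi\le0\}=S$.*

i) *Let $T\subset\operatorname{Ext}S$ and $|T|<(1-C/\sqrt{\ln\lambda})\,n$. There is a finite convex function $\varphi$ such that (19) holds, but $z$ is not a global solution of (PR).*

ii) *For $T=\{x_i:i>cn/\sqrt{\ln\lambda}\}$ and every continuous $\varphi$, Condition (19) implies that $z$ is a global solution of (PR).*

*Proof.* Define $S_T$ by (4) with $f=\psi$. Then (19) means that $\{\varphi\le\varphi(z)\}\subset S_T$.

i) By Proposition 2 and Lemma 1, the set $S_T\setminus S$ contains a closed ball of positive radius. Let $x$ be its center, and let $K$ be the convex hull of the ball and $z$. Take for $\varphi$ the gauge of $K$ about $x$.

The point $z$ is extreme in $K$, so $\varphi(z)=1$. Since $K\subset S_T$, Condition (19) holds. But $x$ is feasible and $\varphi(x)=0$.

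ii) Here $S_T=S$. The open set $\{\varphi<\varphi(z)\}$ therefore lies in $\operatorname{int}S=\{\psi<0\}$, and so contains no feasible point. □

## 6. Conclusion

For the convex hull of $\lfloor\lambda N\rfloor$ independent standard Gaussian points in $R^N$, with $\lambda\ge2$ fixed, we have proved that with probability tending to one as $N\to\infty$:

- every set containing a fraction $C/\sqrt{\ln\lambda}$ of the extreme points contains the vertices of a facet;
- a fraction $c/\sqrt{\ln\lambda}$ of the extreme points, chosen in advance, can be omitted from the global optimality conditions;
- no choice of omitted points does better by more than a constant factor, either in convex maximization or under a reverse convex constraint.

We have not determined the best constant in (3), or the behaviour when $\lambda$ grows with $N$.
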